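\documentclass[12pt,leqno]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\sh}{\operatorname{sh}}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\stat}[2]{\par\medskip{\bf #1} - {\em #2}\par\medskip}
\newcommand{\fine}{\hfill$\square$\par\medskip}

\begin{document}

\title{\bf On the Stability of Fast Pulses\\ in the Piecewise Linear FitzHugh - Nagumo Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The FitzHugh - Nagumo equations with McKean's kinetics, and without decay in the recovery equation, are considered on the line. Their pulses with one excited interval lie on a curve that relates the threshold $a$ to the speed $V$. For every value of the recovery rate, it is proved that such a pulse has a growing mode if and only if $a'(V)>0$. This establishes the stability of the fast pulses, those with $a'(V)<0$, conjectured by Rinzel and Keller in 1973. For the initial value problem, every fast pulse is shown to be asymptotically stable, up to a translation, under small perturbations that decay exponentially ahead of it.
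\end{abstract}

Keywords: {\em Parabolic systems. Nerve conduction. Travelling pulses. Evans function}

\section{Introduction}

The conduction of an impulse along a nerve fibre is commonly described by the system of FitzHugh and Nagumo \cite{fh}, \cite{nay}
\begin{equation}\label{11}
u_t=\varepsilon u_{xx}-v+f(u),\qquad v_t=b\,u-\beta\,v,
\end{equation}
where $u$ is the membrane potential, $v$ is a recovery variable and $f$ is a cubic. McKean \cite{mk} replaced the cubic by
\begin{equation}\label{12}
f(u)=H(u-a)-u,
\end{equation}
with $H$ the unit step and $a>0$ the threshold. For these kinetics De Angelis and Renno \cite{dr} computed the fundamental solution and solved the initial value problem $\mathcal P_0$ when the step term is constant. The travelling waves obtained in that way are damped. A nerve impulse is not damped and crosses the threshold twice, and the main question about it is whether it attracts the nearby solutions of $\mathcal P_0$.

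For $\beta=0$, Rinzel and Keller \cite{rk} determined the pulses of (\ref{11})-(\ref{12}) and the curve $a=a(V)$ which relates threshold and speed. In their diagrams $a(V)$ rises along a slow branch, reaches a knee, and falls along a fast branch. They found a growing mode for the slow pulses and conjectured that the fast pulses are stable. Feroe \cite{fe} supported the conjecture by computing numerically the winding number introduced by Evans \cite{ev}, and Wang \cite{wa} studied the stability of multiple pulses.

For the cubic, the fast pulse is known to be stable when the recovery is sufficiently slow \cite{jo}, \cite{ya}, \cite{crs}, and there is a computer assisted proof for particular values of the parameters \cite{ak}. To my knowledge, no proof covers a whole fast branch for either kinetics. The difficulty is to exclude complex eigenvalues without a small parameter, and to do so up to the knee, where a second eigenvalue reaches the origin.

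The purpose of this paper is to prove the conjecture of Rinzel and Keller for all $b>0$. The main step is an inequality: when $a'(V)\le0$, a suitably normalized Evans function has negative real part on the whole imaginary axis, except at the origin. Stability for the non linear problem $\mathcal P_0$ is then deduced. As in \cite{rk}, it is assumed throughout that $\beta=0$, and only pulses with one excited interval are considered. The stability criterion is the sign of $a'(V)$; that the curve has only one knee is neither used nor proved.

\section{Statement of the problem and results}

One may take $\varepsilon=1$. For $a,b>0$, the problem $\mathcal P_0$ is
\begin{equation}\label{21}
u_t=u_{xx}-u-v+H(u-a),\qquad v_t=b\,u,\qquad (u,v)|_{t=0}=(u_0,v_0),
\end{equation}
with $x\in\mathbb R$. A {\em solution} satisfies the variation of constants formula, where $H(u-a)$ is a measurable function that may take any value in $[0,1]$ on the set $u=a$. For data in $H^1\times L^2$, global solutions are obtained by smoothing $H$ and passing to the limit, and $u$ is continuous in $t$ in the uniform norm. Uniqueness is not needed below.

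A {\em pulse} is a bounded solution $(U,W)(x+Vt)$, $V>0$, such that $U>a$ on a bounded, non empty open interval and $U<a$ outside its closure. As in \cite{dr}, let $\sigma^2=s+1+b/s$. The function $s/\sigma$ has positive derivative and maps $(0,\infty)$ onto itself, so one can write $V=s/\sigma$. Put
\begin{equation}\label{22}
\begin{gathered}
c=\frac s{\sigma^2},\qquad k=\frac1{\sigma^2},\qquad n=\frac b{s\sigma^2},\qquad m=k+n=1-c,\\
\ell=m+n,\qquad \delta=c-n=1-\ell,\qquad P=1+\ell,\qquad G=\frac cn-3.
\end{gathered}
\end{equation}
Take $z=\sigma(x+Vt)$, $st$ and $sv/b$ as new space, time and recovery variables, and keep the names $t,v,U,W$. Then (\ref{21}) becomes
\begin{equation}\label{23}
\cM(u,v):=\bigl(c(u_t+u_z)-u_{zz}+ku+nv,\ \ v_t+v_z-u\bigr)=\bigl(kH(u-a),\,0\bigr).
\end{equation}

Let $\cM_\lambda$ denote $\cM$ with $\partial_t$ replaced by $\lambda$, where $\re\lambda\ge0$. It annihilates $e^{\alpha z}(1,1/r)$ when
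\begin{equation}\label{24}
\alpha^2=k+cr+n/r,\qquad r=\alpha+\lambda .
\end{equation}
Comparison of the real parts shows that this cubic has no imaginary root $\alpha$. For $\lambda=0$ it is $(\alpha-1)(\alpha^2+m\alpha+n)=0$. So there is exactly one root with positive real part; from now on $\alpha$ is this root, and $r=\alpha+\lambda$. One has $(\re r)^2\ge\re\alpha^2=k+(c+n|r|^{-2})\re r$. Since $k+c+n=1$, this implies $|r|\ge1$. Put
\begin{equation}\label{25}
\mu=2\alpha-r-c,\qquad P\zeta=2(\alpha-1)+n(r^{-2}-1).
\end{equation}
The other two values of $r$ have sum $-\mu$ and product $n/r$. Define $S_\lambda$ and $\Psi_\lambda$ by
\[
S_\lambda''+\mu S_\lambda'+\frac nr\,S_\lambda=0,\quad S_\lambda(0)=0,\quad S_\lambda'(0)=1,\qquad \Psi_\lambda=S_\lambda'-\frac n{r^2}\,S_\lambda .
\]
Let $\boldsymbol\delta_j$ be the unit mass at $j$. Matching at $z=0$ shows that the bounded solution of $\cM_\lambda(\phi,\psi)=(\boldsymbol\delta_0,0)$ has first component
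\begin{equation}\label{26}
\Gamma_\lambda(z)=\frac{e^{\alpha z}}{P(1+\zeta)}\quad(z\le0),\qquad
\Gamma_\lambda(z)=\frac{e^{-\lambda z}\,\Psi_\lambda(z)}{P(1+\zeta)}\quad(z\ge0).
\end{equation}
For $0\le\gamma<\sqrt k$, the Fourier transform also gives
\begin{equation}\label{27}
\Gamma_\lambda(z)=\frac1{2\pi}\int_{\mathbb R}\frac{e^{(\gamma+i\xi)z}}{K}\,d\xi,\qquad K=k-(\gamma+i\xi)^2+c\tilde r+\frac n{\tilde r},
\end{equation}
with $\tilde r=\lambda+\gamma+i\xi$. If $\re\lambda\ge-\gamma$, then $\re K\ge k-\gamma^2+\xi^2$. Hence $\Gamma_\lambda(z)$ extends analytically to this half-plane and tends to zero there as $|\lambda|\to\infty$.

Now let $\cL=\partial_z^2+m\partial_z+n$, write $S=S_0$, and let $y$ solve $\cL y=0$, $y(0)=y'(0)=1$. Then $\Psi_0=S'-nS=y'$. A pulse excited on $(0,L)$ is $U(z)=k\int_0^L\Gamma_0(z-z')\,dz'$, so that $U=k(y-e^{z-L})/P$ on $[0,L]$. In particular $y>0$ there, and the conditions $U(0)=U(L)=a$ read
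\begin{equation}\label{28}
y(L)=2-e^{-L},\qquad a=\frac kP\,(1-e^{-L})=\frac{1-e^{-L}}{s+2+3b/s}\,.
\end{equation}
The function $h=y+e^{-z}-2$ satisfies
\begin{equation}\label{29}
\cL h=g:=(c+n)e^{-z}-2n,\qquad h(0)=h'(0)=h(L)=0.
\end{equation}
The function $e^{mz}y^2(h/y)'$ vanishes at $0$, has derivative $e^{mz}yg$, and must change sign. As $g$ is decreasing, it follows that $g(0)=\delta>0$, that $h>0$ on $(0,L)$, and that $h'(L)<0$. So $L$ is the first positive zero of $h$ and is a smooth function of $s$. For fixed $b$, (\ref{28}) thus defines the {\em speed curve} $a=a(V)$ of \cite{rk}. A pulse is called {\em fast} if $a'(V)<0$ and {\em slow} if $a'(V)>0$.

Conversely, every $s>\sqrt b$ gives a pulse, provided that its tail $z>L$ stays below $a$. This is certainly so when the tail does not oscillate, that is when $m^2\ge4n$. For instance this holds for $b<1/4$ and all large $s$, where $a\to0$.

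Finally, put
\begin{equation}\label{210}
\theta=-y'(L),\qquad N=e^L-1,\qquad A=(N-1)\theta-1,\qquad B=N(1+\theta),
\end{equation}
so that $\theta+e^{-L}=-h'(L)>0$. The numbers $k_j=k/|U'(j)|$ are $k_0=P/(1-e^{-L})$ and $k_L=P/(1+\theta)$. One calls $\lambda$ an {\em eigenvalue} when the linearized equation
\begin{equation}\label{211}
\cM_\lambda(\phi,\psi)=\bigl(k_0\phi(0)\boldsymbol\delta_0+k_L\phi(L)\boldsymbol\delta_L,\ 0\bigr)
\end{equation}
has a bounded solution other than zero. Let $T(\lambda)$ be the matrix with entries $k_j\Gamma_\lambda(i-j)$, $i,j\in\{0,L\}$. By (\ref{26}), the eigenvalues with $\re\lambda\ge0$ are the zeros of the Evans function
\begin{equation}\label{212}
E(\lambda):=B(1+\zeta)^2\det(\mathbf 1-T)=B\zeta^2+A\zeta-\theta-e^{(1-r)L}\,\Psi_\lambda(L).
\end{equation}
Clearly $E(0)=0$. The following theorems hold for every pulse of (\ref{21}) and every $b>0$.

\stat{Theorem 2.1}{The number $E'(0)$ has the sign of $-a'(V)$. If $a'(V)\le0$, then $\re E(\lambda)<0$ for all purely imaginary $\lambda\ne0$.}

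\stat{Theorem 2.2}{If $a'(V)\le0$, then $\lambda=0$ is the only eigenvalue in the half-plane $\re\lambda\ge0$; it is a simple zero of $E$ when $a'(V)<0$. If $a'(V)>0$, there is a positive eigenvalue.}

The last assertion is due to Rinzel and Keller, and is included for completeness. The next theorem is stated in the variables of (\ref{21}), where the pulse moves towards $x=-\infty$.

\stat{Theorem 2.3}{Let $(U,W)$ be a fast pulse and let $\gamma>0$. There are $\rho_0,C>0$ with the following property. If
\[
\rho:=\|u_0-U\|_{H^1}+\|(1+e^{-\gamma x})(u_0-U,\,v_0-W)\|_{L^2}\le\rho_0,
\]
then for every solution of $\mathcal P_0$ there is a shift $x_0$, $|x_0|\le C\rho$, such that
\[
\|u(\cdot,t)-U(\cdot+Vt+x_0)\|_{L^2\cap L^\infty}+\|v(\cdot,t)-W(\cdot+Vt+x_0)\|_{L^2}
\]
is at most $C\rho$ for all $t\ge0$ and tends to zero as $t\to\infty$.}

Decimal constants in the proofs are rounded in the safe direction.

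\section{Travelling waves and a priori estimates}

Let $*$ denote convolution on $[0,z]$, and put $e_m(z)=e^{-mz}$ and $\bar S=(1-e_m)/m$. Since $(S/y)'=e_m/y^2$, the function $S$ is positive on $(0,L]$, and its explicit form shows that $S/z$ decreases there. On $[0,L]$ one has
\begin{equation}\label{31}
PS=y-y',\qquad S\le\bar S\le z,\qquad 2-e^{-z}\le y=1+\bar S-n\,\bar S*y .
\end{equation}
In particular $y'/y$ is decreasing. Integration of $\cL y=0$ and of $y'\cL y=0$ gives
\begin{equation}\label{32}
n\int_0^Ly=c+\theta+me^{-L},\qquad \theta^2+n\,y(L)^2+2m\int_0^Ly'^2=1+n .
\end{equation}
Moreover, $\delta=n(G+2)>0$ and $n<m$. When $G>0$, it follows that
\begin{equation}\label{33}
n<\frac1{G+4}<m,\qquad P>1+\frac2{G+4},\qquad m+2n>\frac3{G+4}\,.
\end{equation}
Consider the positive function
\begin{equation}\label{34}
Q=\tfrac32S+\tfrac12zy+(\tfrac m2+n)\,S*y,
\end{equation}
which solves $\cL Q=\ell y+y'$, $Q(0)=0$, $Q'(0)=2$.

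\stat{Lemma 3.1}{The numbers $E'(0)$, $-a'(V)$ and $GA-PQ(L)-P(G+2)\theta L$ have the same sign. The length $L$ has positive derivative with respect to $s$.}

{\em Proof.} Let a dot denote $d/dr$ at $r=1$, along (\ref{24}). Then $\dot\lambda=P/2$, $\dot\mu=-\ell$ and $\dot\zeta=nG/P$. Let $D=s\,d/ds$ at fixed $b$ and $z$, so that $Dc=\ell c$ and $Dn=-(1+\delta)n$. Differentiation of the equations for $\Psi_\lambda$ and $y$ gives
\begin{equation}\label{35}
\cL\dot\Psi=\ell y''+ny',\qquad \cL(Dy)=\ell c\,y'+(1+\delta)ny,
\end{equation}
with initial data $(0,\ell+2n)$ and $(0,0)$. Since $\cL(zy')=y''-ny$, the solutions are
\[
\dot\Psi=nQ+\ell zy',\qquad Dy=nQ-\delta zy'+nGS .
\]
The first formula yields $\dot E=nGA/P-\delta\theta L-nQ(L)$. By (\ref{28}),
\begin{equation}\label{36}
(\theta+e^{-L})\,DL=(Dy)(L),\qquad D\log a=\frac{DL}N-\frac{nG}P\,.
\end{equation}
As $PS(L)=2-e^{-L}+\theta$, one obtains $\dot E=-N(\theta+e^{-L})D\log a$. This proves the first assertion.

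If $\theta\le0$, then $y'\ge0$ on $[0,L]$, and $(Dy)(L)>0$ by (\ref{35}). If $\theta>0$, write $Dy=\delta(S-zy')+n(Q-2S)$; both terms are positive at $L$, because $zy\ge S$. So $DL>0$. \fine

\stat{Lemma 3.2}{If $a'(V)\le0$, then
\begin{gather}
e^{-L}<\theta\le1,\qquad G>1,\qquad n<\tfrac15,\qquad 3<L\le G+2.4,\label{37}\\
GA\ge PQ(L)+P(G+2)\theta L,\label{38}\\
PQ(L)\ge3+P\bigl(L-\tfrac12Le^{-L}\bigr)+(m+2n)(L-1)_+,\label{39}\\
S(z)\ge\frac{2z}{PL}\quad(0\le z\le L),\qquad \ell\ge\frac{12(L-1)}{L^2(L+6)}\,.\label{310}
\end{gather}}

{\em Proof.} (a) Lemma 3.1 gives (\ref{38}), and (\ref{36}) gives $G>0$. Suppose $\theta\le0$. Then $S'=y'+nS>0$, and $(S*g)(L)=h(L)=0$ implies $\int_0^Lg\le0$. By convexity $g(L/2)\le0$, whence
\[
\delta e^{-L}\le2n(e^{-L/2}-e^{-L})\le n/2.
\]
Since $\theta>-e^{-L}$ and $Q(L)\ge L/2$, the right side of (\ref{38}) is positive. But $A<0$, a contradiction.

So $\theta>0$. Then $A>0$ by (\ref{38}), which gives $\theta>e^{-L}$, while $\theta\le1$ by (\ref{32}). Hence $PS(L)\ge2$, and the first inequality in (\ref{310}) follows. It implies $P(S*y)(L)\ge2(L-1)$, which proves (\ref{39}). The last identity in (\ref{31}) gives $L-1-mL^2/2\le n(L^2/2+L^3/6)$. As $n\le\ell/2$, this is the second inequality in (\ref{310}).

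(b) Let $\varrho=\max(G,1)+4$. Then $g\le n(\varrho e^{-z}-2)$, $m\ge1/\varrho$ and $n\ge(1-m)/(\varrho-1)$. If $\varphi(0)=0$, and $\varphi\ge0$, $\cL\varphi\ge0$ on $[0,L]$, then (\ref{29}) gives
\[
(\varphi*g)(L)=(\cL\varphi*h)(L)\ge0 .
\]
The choice $\varphi=z$ yields $\varrho(L-1+e^{-L})\ge L^2$, so $L\le\varrho-1$. Then also $\varphi=z-z^2/(2\varrho)$ is admissible. Indeed, with $n$ replaced by its lower bound, $\cL\varphi$ is linear in $m$ and non negative for $m=1/\varrho$ and $m=1$. This choice gives
\[
(\varrho+1)(L-1+e^{-L})+\frac{L^3}{3\varrho}-\frac32L^2\ge0 .
\]
Suppose $L>\varrho-1.6$, so that $L>3.4$. The left side increases with $\varrho$ for $\varrho\ge L+1$, and at $\varrho=L+1.6$ it equals
\[
-\frac{(L-3.2)^2}6-0.04-\frac{4.096}{3(L+1.6)}+(L+2.6)e^{-L}.
\]
This is negative, since $(L+2.6)(L+1.6)e^{-L}<1.01$. Therefore $L\le\max(G,1)+2.4$.

(c) Write (\ref{38}) in the form
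\begin{equation}\label{311}
\theta\,\bigl[\,G(e^L-2)-P(G+2)L\,\bigr]\ge G+PQ(L).
\end{equation}
Below, $PQ(L)$ is replaced by a lower bound which is linear in $L$, with positive constant term. Division by $L$ then shows that $L$ may be replaced by any upper bound.

Suppose $L\le3$. By (\ref{32}), $0<\theta\le n(\int_0^Ly-3-G)$. As $\int_0^Ly\le7.5$, one has $G<4.5$, so $m>2/17$ and $P>1.23$. Then $\int_0^Ly\le\int_0^3(1+\bar S)\le7.02$, and $\theta\le(4.02-G)/(G+4)$. With $PQ(L)\ge3+P(L-0.2)$, (\ref{311}) gives
\[
(4.02-G)(14.4\,G-7.38)\ge(G+4)(G+6.44).
\]
This quadratic inequality has no real solution. So $L>3$, and $\frac12Le^{-L}<0.075$.

Suppose $G\le1$. Then $L\le3.4$, $P\ge1.4$ and $m+2n\ge0.6$. After division by $G$, (\ref{311}) and (\ref{39}) give $13.69\,\theta\ge10.09$, so $\theta>0.73$. On the other hand $y(L)\ge1.95$, $\int_0^Ly'^2\ge0.95^2/3.4$ and $m+4n\ge1$. Hence (\ref{32}) gives $\theta^2\le1-2.8n-0.53m\le0.47$, a contradiction. So $G>1$, and $n<1/5$ by (\ref{33}). \fine

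\section{Estimates of the fundamental solution}

In this section $a'(V)\le0$, and $\lambda\ne0$ is purely imaginary. Then $r$ and $\alpha$ have the same real part $p>0$. Write
\[
r=p(1+i\tau),\quad \alpha=p+i\eta,\quad w=\frac{\tau^2}{1+\tau^2},\quad q=\frac n{|r|^2},\quad d=n-q,\quad c_1=c-q .
\]
Here $d\ge0$, $qp^2=n(1-w)$ and $c_1=\delta+d\ge3n$. Equation (\ref{24}) gives $\eta=\tau c_1/2$, so $\tau\ne0$. It also gives $p^2=\eta^2+k+p(c+q)$, whence $p\ge c+q$ and
\begin{equation}\label{41}
\eta^2=d+(p-1)(p+m-q),\qquad p+m-q\ge1 .
\end{equation}
By (\ref{25}), $P\zeta=-X_1+iX_2$, where
\begin{equation}\label{42}
X_1=2(1-p)+d+2qw,\qquad X_2=2\eta-2q\tau(1-w)=\tau(nG+3d+2qw).
\end{equation}

\stat{Lemma 4.1}{If $p>1$, then $d\ge nw$. If $\kappa:=1-p\ge0$, then
\[
\kappa\le d,\qquad 2\kappa\le nw,\qquad 0.8\,nw\le d\le nw\le d+2\kappa,\qquad e^{2\kappa L}-1\le2.44\,\kappa L\le w .
\]}

{\em Proof.} The identity $nw=d+q(1-p^2)$ proves the first assertion. For $p\le1$ it gives $d\le nw\le d+2n\kappa$, while (\ref{41}) gives $\kappa\le d$ and $\eta^2\le d$. The two identities together yield
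\[
2\kappa=nw-\eta^2+\kappa\,[\,c_1+\kappa(1+q)\,].
\]
Now $\kappa(1+q)\le c_1/2$ and $\eta^2\ge wc_1^2/4\ge\frac34c_1nw$. Hence $(2\kappa-nw)(1-\frac34c_1)\le0$. So $2\kappa\le nw$ and $d\ge(1-n)nw$.

The inequality $\eta^2\le nw$ implies $n(G+2)^2\le4(1-w)$. By (\ref{33}) and (\ref{37}),
\[
nL\le(G+2.4)\min\Bigl\{\frac1{G+4},\ \frac{4(1-w)}{(G+2)^2}\Bigr\}\le\min\{0.8,\ 1.52(1-w)\}.
\]
Thus $2\kappa L\le\min\{0.8w,\,0.38\}$, and it remains to use $e^x-1\le1.22x$ on $[0,0.38]$. \fine

Since $S_\lambda'=e^{-\mu z}-(n/r)\,e^{-\mu\,\cdot}*S_\lambda$, one can write
\begin{equation}\label{43}
\Psi_\lambda(L)=e^{-\mu L}-I,\qquad I=\frac n{r^2}\,S_\lambda(L)+\frac nr\,(e^{-\mu\,\cdot}*S_\lambda)(L).
\end{equation}
For $\lambda=0$, $I$ equals $\theta+e^{-mL}$. The next lemma bounds the excess of $|I|$ over this value by a term of second order in $\lambda$.

\stat{Lemma 4.2}{Let $\varpi=1.02-10/N$. Then
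\begin{align*}
|I|&\le e^{\kappa L}\bigl(\theta+e^{-mL}+\varpi\,n^2w\,N/P^2\bigr)&&\text{if }\ \kappa=1-p\ge0,\\
|I|&\le\theta+e^{-mL}+(1.02\,nd+0.03\,\nu)\,N/P^2&&\text{if }\ \nu=p-1>0 .
\end{align*}}

{\em Proof.} (a) Write $\sh(\Delta)=\sinh(\sqrt\Delta\,z)/\sqrt\Delta$ and $\mu=m_1-2i\omega$, with $m_1=p-c>0$ and $\omega=\tau(m_1+q)/2$. Put
\[
\Delta=\frac{\mu^2}4-\frac nr,\qquad \Delta_1=\frac{m_1^2}4-qp,\qquad \Delta_0=\frac{m^2}4-n,\qquad S_*=e^{-m_1z/2}\sh(\Delta_1).
\]
One has $\Delta_1\ge\Delta_0$. For $p\ge1$ this is clear; for $p<1$ it follows from $n-qp\ge d\ge\kappa$. So $S_*>0$ on $(0,L]$. It will be shown that on this interval
\begin{equation}\label{44}
|S_\lambda|^2\le S_*^2+C_L\,n^2w\,z^6,\qquad C_L=\frac P{90}\ \ (L\le9),\qquad C_L=\frac1{39}\ \ (L>9).
\end{equation}

Let $Z=e^{m_1z}|S_\lambda|^2=|\sh(\Delta)|^2$. Both exponents of $S_\lambda$ have negative real part, so $Z\le\sh^2(m_1^2/4)\le z^2e^{m_1z}$. The Laplace transform of $Z$, in the variable $\xi$, is
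\[
\frac{2\xi}{\xi^4-4\xi^2\re\Delta-4(\im\Delta)^2}=\frac{2\xi}{(\xi^2+4\omega^2)(\xi^2-4\Delta_1)-J}\,,
\]
where $J=4nqw(2-c_1/p)$. Here $0\le J\le4Pn^2w$; for $p>1$ use $2-\delta/p\le Pp$ and $qp\le n$. Therefore $Z=Z_0+\frac J2\,1*Z_0*Z$, with
\[
Z_0=\cos(2\omega\,\cdot)*\bigl(\sh^2(\Delta_1)\bigr)'=\sh^2(\Delta_1)-\omega^2\,\frac{\sh^2(\Delta_1)-\sh^2(-\omega^2)}{\Delta_1+\omega^2}\,.
\]
The first expression gives $|Z_0|\le\sh^2(m_1^2/4)$. Hence
\[
|S_\lambda|^2\le e^{-m_1z}Z_0+Pn^2w\,z^6/90.
\]
As a function of its real argument, $\sh^2$ is increasing to the right of $-\pi^2/z^2$, and is less than $(0.22z)^2$ to the left. So the second expression gives $Z_0\le\sh^2(\Delta_1)$, and (\ref{44}) follows, unless
\[
|\omega|z>\pi\qquad\text{and}\qquad\sh(\Delta_1)<0.22z.
\]
In this last case $\Delta_0<0$, and
\[
0.22>\frac{\sh(\Delta_0)}z\ge\frac{e^{mL/2}S(L)}L\ge\frac{2+mL}{(1+2m)L}\ge\frac2{\max(L,4)}\,,
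\]
so $L>9$. Moreover $qp\,z^2\ge-\Delta_1z^2>6.25$. Since $m_1<2\sqrt{qp}$ and $p\ge4q$, also $\pi<1.25\,|\tau|\sqrt{qp}\,z$. Thus $n^2wz^4\ge q^2p^2\tau^2z^4>39$, and (\ref{44}) follows from $|S_\lambda|\le z$.

(b) Put $R=\bar S*\bar S+\frac14C_L\,nLP\,z^5$. If $p\le1$, the function $\tilde S=e^{-\kappa z/2}S_*$ satisfies
\[
S\le\tilde S=S+(\Delta_1-\Delta_0)\,\tilde S*S\le S+nw\,\bar S*\bar S.
\]
If $p>1$, then $S_*=S+S_**[(n-qp)S-\nu S']$, with $S_*\le\bar S$, $n-qp\le d$ and $-S'\le n\,e_m*S$. Apply $\sqrt{x^2+x'}\le x+x'/(2x)$ to (\ref{44}), and use (\ref{310}). The result is
\begin{equation}\label{45}
\begin{aligned}
e^{-\kappa z}|S_\lambda|&\le S+nw\,R&&(p\le1),\\
|S_\lambda|&\le S+d\,R+\nu n\,e_m*\bar S*\bar S&&(p>1).
\end{aligned}
\end{equation}

(c) For a function $\varphi$ put $\langle\varphi\rangle=P^2e^{-L}(\varphi+e_m*\varphi)(L)$. As $\bar S*\bar S=z*(ze_m)$, the Schwarz inequality gives $\bar S*\bar S\le\frac14(1+m)^{-3/2}e^z$. So $\langle\bar S*\bar S\rangle$ and $\langle e_m*\bar S*\bar S\rangle$ are at most
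\[
\tfrac14P^2(2+m)(1+m)^{-5/2}\le0.685.
\]
Here $P\le1+m+\min(m,\frac15)$ has been used; the resulting bound is largest at $m=\frac15$.

The second term of $R$ contributes at most $\frac14C_L\,nLP^3(L^5+L^6/6)e^{-L}$. By (\ref{37}), $nL\le1.134\,\delta$. As $P=2-\delta$, one has $\delta P^4\le2.63$ and $\delta P^3\le1.69$. The function $(L^5+L^6/6)e^{-L}$ is at most $39.5$, and at most $18.3$ for $L\ge9$. This contribution is therefore less than $0.33$, and $\langle R\rangle\le1.02$.

Now insert (\ref{45}) in (\ref{43}), with $|n/r^2|=n-d$ and $|n/r|\le n$. For $p\le1$,
\[
e^{-\kappa L}|I|\le\theta+e^{-mL}-d\,S(L)+1.02\,n^2w\,e^L/P^2 .
\]
Since $P/n\ge G+6\ge7$, one has $dS(L)\ge1.6\,nw/P\ge11.2\,n^2w/P^2$, and the first estimate follows. For $p>1$,
\[
|I|\le\theta+e^{-mL}-2d/P+(1.02\,nd+0.685\,\nu n^2)\,e^L/P^2,
\]
which implies the second. \fine

\section{Linear stability}

{\bf Proof of Theorem 2.1.} The first assertion is contained in Lemma 3.1. For the second, (\ref{212}), (\ref{42}) and (\ref{43}) give
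\begin{equation}\label{51}
\begin{aligned}
-\re E\ge{}&\frac AP\,X_1+\frac B{P^2}\,(X_2^2-X_1^2)\\
&+\theta+e^{-mL}e^{2(1-p)L}\cos(2\eta L)-e^{(1-p)L}|I| .
\end{aligned}
\end{equation}
Put $\chi=P^2e^{-mL}L^2/(2N)$. As $m\ge\ell/2$, one has $P^2e^{-mL}\le(1+\ell)^2e^{-\ell L/2}$. The maximum over $\ell$ gives
\begin{equation}\label{52}
\chi\le0.54\,L^2/N\le0.255,\qquad\text{and}\qquad\chi\le0.51\,L^2/N\quad\text{if }L\ge3.5 .
\end{equation}

\medskip{\em The case $\nu=p-1>0$.} Since $0<2A\le B$, one has $AX_1\ge-B\nu$. By (\ref{42}), $X_2^2\ge4\eta^2-4c_1qw$ and $X_1^2\le4\nu^2+(d+2qw)^2$. Put $j=d/n$. Then $qw\le d(1-j)$ and $1-c_1(1-j)\ge\ell+2nj$. Hence (\ref{41}) yields
\begin{align*}
X_2^2-X_1^2-P\nu&\ge\nu\,[\,4(1+m-q)-P\,]+d\,[\,4\ell+8nj-nj(9-8j)\,]\\
&\ge\nu\,(3P-8n)+d\,(4\ell-0.04n)>0 .
\end{align*}
Again by (\ref{41}), $\eta^2e^{-2\nu L}\le\nu P+d$. So, by Lemma 4.2, the second line of (\ref{51}) is at least
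\[
-e^{-mL}\,[\,\nu L+2L^2(\nu P+d)\,]-(1.02\,nd+0.03\,\nu)\,N/P^2 .
\]
As $B\ge N$, one arrives at
\[
-\frac{P^2}N\re E\ge\nu\Bigl(3P-8n-4\chi P-\frac{2\chi}L-0.03\Bigr)+d\,(4\ell-1.06n-4\chi).
\]
The coefficient of $\nu$ is at least $1.98P-1.8>0$. By (\ref{310}) and (\ref{52}), that of $d$ is at least
\[
3.47\,\frac{12(L-1)}{L^2(L+6)}-2.16\,\frac{L^2}N\,.
\]
At $L=3$ the first term exceeds $1.028$ and the second is less than $1.019$. Their ratio increases for $L\ge3$, so $\re E<0$.

\medskip{\em The case $\kappa=1-p\ge0$.} Lemma 4.1 and (\ref{42}) give $X_1\ge3\kappa$, $c_1\le n(G+2+w)$ and
\[
w(3-2w)\le\frac{X_1}n\le w(4-1.6w),\qquad \frac{X_2}{n\tau}\ge G+4.4w-1.6w^2 .
\]
In particular $X_2^2\ge X_1^2$, because $(1+4.4w-1.6w^2)^2\ge4w(4-1.6w)$. So $B$ may be replaced by $N$ in (\ref{51}). By Lemmas 4.1 and 4.2, the second line of (\ref{51}) is at least
\[
-\theta LX_1-(1+w)\,\bigl[\,2e^{-mL}\eta^2L^2+\varpi\,n^2w\,N/P^2\,\bigr].
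\]
Put $A_1=A-P\theta L$ and $\Lambda=PA_1/(nN)$. By (\ref{38}), $A_1\ge PQ(L)/G>0$. Collecting the terms, one finds $-\re E\ge Nn^2\tau^2P^{-2}F(w)$, where
\begin{align*}
F(w)={}&\Lambda(1-w)(3-2w)+(G+4.4w-1.6w^2)^2-w(1-w)(4-1.6w)^2\\
&-(1+w)\,[\,\chi(G+2+w)^2+\varpi(1-w)\,].
\end{align*}
It is enough to prove that
\begin{equation}\label{53}
F(0)=3\Lambda+G^2-\chi(G+2)^2-\varpi\ge2.25 .
\end{equation}
Indeed, the difference $F(w)-(1-w)(1-\frac23w)F(0)$ does not contain $\Lambda$, and decreases with $\chi$ and $\varpi$. For $\chi=0.255$ and $\varpi=1.02$ it is a quadratic in $G$ whose coefficients of $G$ and $G^2$ are non negative. Its value at $G=1$ is at least
\[
-14.89\,w+45.73\,w^2-29.7\,w^3+5.12\,w^4 .
\]
So (\ref{53}) implies, for $0<w<1$,
\begin{align*}
F(w)&\ge2.25-18.64\,w+47.23\,w^2-29.7\,w^3+5.12\,w^4\\
&\ge(1.5-6.25\,w+2.26\,w^2)^2+0.04\,w>0 .
\end{align*}

If $G\ge3.2$, (\ref{53}) follows from $\Lambda>0$, $\chi\le0.255$ and $\varpi\le1.02$. Let $G\le3.2$. Then (\ref{33}) gives
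\[
P\ge1.277,\qquad P/n\ge G+6,\qquad P^2/n\ge G+8.55,\qquad m+2n\ge0.416.
\]

Suppose $L\le3.5$. By (\ref{39}) and $m\ge n$,
\[
G\Lambda\ge\frac{3(G+6)+(G+8.55)(L-0.075)+3.83(L-1)}N\ge0.2\,G+1.77,
\]
because the fraction decreases with $L$. Also $\varpi\le0.71$ and $5.31/G\ge5.9-1.64G$. Hence
\[
F(0)\ge0.745\,G^2-2.66\,G+4.77>2.39 .
\]

Suppose $L\ge3.5$. By (\ref{31}) and (\ref{32}), $\theta+e^{-L}\ge n(2L-4-G)\ge n(3-G)$. From the definition of $A_1$,
\[
A_1+2\ge(\theta+e^{-L})(N-1-PL),\qquad\text{while}\qquad P(N-1-PL)\ge1.059\,N .
\]
By (\ref{39}), $A_1\ge8.4/G$, that is $A_1\ge4.2(A_1+2)/(4.2+G)$. Therefore
\[
\Lambda\ge\frac{4.44\,(3-G)}{4.2+G}\ge0.888\,(2.8-G).
\]
By (\ref{52}), $\chi(G+2)^2+\varpi\le1.02+[0.51L^2(G+2)^2-10]/N$. This bound decreases with $L$, so it is at most $0.195(G+2)^2+0.71$. Hence
\[
F(0)\ge0.805\,G^2-3.444\,G+5.969>2.28 .
\]
This proves (\ref{53}) and the theorem. \fine

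{\bf Proof of Theorem 2.2.} In the half-plane $\re\lambda\ge0$, (\ref{24}) and $|r|\ge1$ give $(2\alpha-c)^2=4c\lambda+O(1)$. As $T(\lambda)\to0$, it follows that $E(\lambda)/\lambda\to4cB/P^2>0$ when $|\lambda|\to\infty$. If $a'(V)>0$, then $E'(0)<0$, and so $E$ has a positive zero.

Let $a'(V)\le0$ and $\epsilon>0$. On a large right semicircle, the argument of $E-\epsilon$ goes from about $-\pi/2$ to about $\pi/2$. Down the imaginary axis $\re(E-\epsilon)<0$ by Theorem 2.1, so the argument continues to about $3\pi/2$. Hence $E-\epsilon$ has exactly one zero with $\re\lambda>0$.

Near the origin $E\sim E_j\lambda^j$, with $j\ge1$ and $E_j$ real and not zero. If $j=1$ or $j=2$, Theorem 2.1 shows that $E_j>0$. So, for every $j$, the equation $E_j\lambda^j=\epsilon$ has a root with $|\arg\lambda|\le\pi/3$. The zero just found therefore tends to the origin as $\epsilon\to0$. By Hurwitz's theorem, $E$ has no zero with $\re\lambda>0$. The remaining assertions are in Theorem 2.1. \fine

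\section{The non linear problem}

The proof of Theorem 2.3 combines decay in a weighted norm with bounds in an unweighted one, in the manner of Pego and Weinstein \cite{pw}. For neural fields with a step non linearity, the passage from linear to non linear stability is due to Sandstede \cite{sa}. The variables of (\ref{23}) are used. The exponent $\gamma$ may be decreased at will, at the cost of a factor $2$ in $\rho$.

Given a solution, define the phase $\vartheta(t)$ and the perturbation by
\[
\vartheta'=\frac{u(0,t)-U(\vartheta)}{U'(0)},\quad\vartheta(0)=0,\qquad(\phi,\psi)=(u,v)-(U,W)(z+\vartheta).
\]
Then $\vartheta'=\phi(0,t)/U'(0)$. Since $W'=U$,
\begin{equation}\label{61}
\cM(\phi,\psi)=(\Phi,0)-\vartheta'\,(cU',U)(z+\vartheta),
\end{equation}
where $\Phi=k\,[H(u-a)-H(U(z+\vartheta)-a)]$. Fix a small $\epsilon$, and let $[0,t_*)$ be the largest interval on which $\|\phi\|_\infty+|\vartheta|<\epsilon$. Put $\Omega=[-1,L+1]$ and $M(t)=\sup_\Omega|\phi|$.

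The profile $U$ meets the level $a$ only at $j=0,L$, transversally, and it tends to zero at infinity. So for $t<t_*$ the function $\Phi$ is supported where $|z+\vartheta-j|\le CM$, and $\|\Phi\|_{L^1}\le CM$. On these intervals
\[
\phi=\phi(j)+O(\epsilon^{1/2}\|\phi\|_{H^1(\Omega)}),\qquad U'(z+\vartheta)=U'(j)+O(\epsilon).
\]
The mass of $\Phi$ near $j$ is therefore $k_j\phi(j)+O(\epsilon^{1/2}\|\phi\|_{H^1(\Omega)})$. Concentrating it at $j$ causes an error of the same order in $H^{-1}$. Since $e^{-\gamma z}U\in H^2$, (\ref{61}) becomes
\begin{equation}\label{62}
\cM(\phi,\psi)=\Bigl(\sum_jk_j\phi(j)\boldsymbol\delta_j,\ 0\Bigr)-\frac{\phi(0)}{U'(0)}\,(cU',U)+\mathcal R,
\end{equation}
with $\|e^{-\gamma z}\mathcal R\|_{H^{-1}\times H^1}\le C\epsilon^{1/2}\|\phi\|_{H^1(\Omega)}$.

\medskip{\em Weighted estimate.} Let $[\phi]=\|e^{\gamma(t-z)}\phi\|_{L^2(0,t_1;H^1)}$, for any $t_1<t_*$. Every solution of $\cM(\phi,\psi)=\mathcal F$ satisfies, uniformly in $t_1$,
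\begin{equation}\label{63}
[\phi]\le C\|e^{-\gamma z}(\phi,\psi)|_{t=0}\|_{L^2}+C\|e^{\gamma(t-z)}\mathcal F\|_{L^2(0,t_1;H^{-1}\times H^1)} .
\end{equation}
For the initial data this is the energy identity for $e^{\gamma(t-z)}(\phi,\psi)$. The weight commutes with $\partial_t+\partial_z$, and its only effect on the dissipation is to replace $k$ by $k-\gamma^2$. For the source it follows from Plancherel's theorem. Indeed, with $K$ as in (\ref{27}), the multipliers are $1/K$ and $-n/(\tilde rK)$, and $1+\xi^2\le C|K|$. This inequality and the definition of $K$ also give $|n/\tilde r|\le C|K|$.

The values $\mathbf p=(\phi(0,t),\phi(L,t))$ satisfy a convolution Volterra equation. Its free term consists of the values at $0,L$ of the solution generated by the initial data and by $\mathcal R$. To find its symbol, put $\mathbf u=(U'(0),U'(L))^{\top}$ and note that
\[
\cM_\lambda(U',U)=\lambda\,(cU',U)+\Bigl(\sum_jk_jU'(j)\boldsymbol\delta_j,\ 0\Bigr).
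\]
Hence the first component of $\cM_\lambda^{-1}(cU',U)$ takes at $0,L$ the values $\lambda^{-1}(\mathbf 1-T)\mathbf u$, which are analytic also at $\lambda=0$. The symbol is thus
\[
(\mathbf 1-T)\Bigl(\mathbf 1+\frac{\mathbf u\,(1,0)}{\lambda\,U'(0)}\Bigr),\qquad\text{with determinant}\qquad\frac{\lambda+1}\lambda\,\det(\mathbf 1-T).
\]
By Theorem 2.2 the determinant has no zero in $\re\lambda\ge0$, and by (\ref{27}) the symbol tends to $\mathbf 1$ at infinity. So, for small $\gamma$, it has a bounded analytic inverse in $\re\lambda\ge-\gamma$. Plancherel's theorem and (\ref{63}) give
\[
\|e^{\gamma t}\mathbf p\|_{L^2(0,t_1)}\le C\rho+C\epsilon^{1/2}[\phi].
\]
Then (\ref{63}), applied to (\ref{62}), gives the same bound for $[\phi]$, which is finite by (\ref{61}). For small $\epsilon$ it follows that $[\phi]\le C\rho$. In particular
\begin{equation}\label{64}
\|M\|_{L^1(0,t_*)}+\|M\|_{L^2(0,t_*)}+\int_0^{t_*}|\vartheta'|\,dt\le C\rho .
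\end{equation}

{\em Unweighted estimates.} The right side of (\ref{61}) is bounded by $CM$ in $H^{-1}\times L^2$. The energy identity for $c\|\phi\|_2^2+n\|\psi\|_2^2$ and (\ref{64}) give $\|(\phi,\psi)\|_2\le C\rho$. The first equation of (\ref{61}), solved by means of the heat kernel, gives
\begin{equation}\label{65}
\begin{aligned}
\|\phi(t)\|_\infty\le{}&e^{-kt/c}\|\phi|_{t=0}\|_\infty\\
&+C\int_0^te^{-k(t-t')/c}\Bigl[\frac{\|\psi(t')\|_2}{(t-t')^{1/4}}+\frac{M(t')}{(t-t')^{1/2}}\Bigr]dt' .
\end{aligned}
\end{equation}
By H\"older's inequality, the term with $M$ is at most $C\|M\|_{L^4}\le C(\rho\sup\|\phi\|_\infty)^{1/2}$. Hence $\|\phi\|_\infty+|\vartheta|\le C\rho$ on $[0,t_*)$. If $\rho_0$ is small, this forces $t_*=\infty$. By (\ref{64}), $\vartheta$ has a limit, which defines $\sigma x_0$.

It remains to prove convergence. The evolution $\cM(\phi,\psi)=0$ contracts the energy and damps each Fourier mode, so all its solutions in $L^2$ tend to zero. For $t\ge t_0$, the pair $(\phi,\psi)$ differs in $L^2$ from such a solution by at most $C(\|M\|_{L^1(t_0,\infty)}+\|M\|_{L^2(t_0,\infty)})$. Since $t_0$ is arbitrary, $\|(\phi,\psi)\|_2\to0$. Then (\ref{65}) shows that $\|\phi\|_\infty\to0$, and Theorem 2.3 is proved. \fine

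\end{document}
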